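# Sharp Last-Iterate Rates for ALADIN on Uniformly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the worst-case speed of derivative-free ALADIN with constant scaling matrices, for problems that have a primal-dual solution and a uniformly convex, possibly non-smooth objective. Let $\alpha$ be a modulus of convexity and $R$ a bound on the initial primal-dual distance, both measured in the metric of the algorithm. We show that the $k$-th primal iterate lies within $23\,\alpha^{-1}(R^2/(k+1))$ of the minimizer, in every dimension and for every scaling. For every modulus and all large $k$, this bound is optimal up to the constant factor. For $\alpha(t)=\kappa t^p$, we also find the worst case of a computable two-step residual: it is asymptotic to $2R/k$ if $2\le p<3$, and it has exact order $k^{-1/(p-2)}$ if $p\ge3$. If only some blocks of the objective are uniformly convex, no dimension-free last-iterate rate exists, even for those blocks.

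## 1 Introduction

The Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) alternates between decoupled proximal problems and a coupled quadratic program [7]. Its global convergence on convex problems was established by Houska, Kouzoupis, Jiang and Diehl [9]; see also [8]. Their main theorem is a descent inequality for a primal-dual distance. For constant scaling matrices and uniformly convex objectives, it implies that the primal iterates converge [9, Thm. 1 and Cor. 1]. Summing this inequality bounds the best of the first $k$ iterates, but gives no rate for the current one. Recent work on consensus ALADIN proves linear convergence for smooth, strongly convex objectives [4] and allows Hessian updates [5]. Under uniform convexity alone, [4] obtains no explicit rate.

With constant scaling, ALADIN is an instance of undamped Peaceman-Rachford splitting [12]. Convergence of this method under uniform monotonicity is well understood [1,14], and ergodic rates hold for general convex problems [2]. The closest earlier rates are due to Davis and Yin [3, Thm. 2.1]. If one function is strongly convex, they bound the squared distance to the minimizer by $o(1/k)$ for the best iterate and by $O(1/k)$ for the average. For the last iterate they obtain $o(k^{-1/2})$, and only for damped iterations. They leave open whether the best-iterate rate holds for the whole sequence.

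Other last-iterate results need further assumptions or a different algorithm. Monteiro and Sim [15] prove a pointwise residual bound $O(k^{-1/2})$ if both operators are strongly monotone. For Douglas-Rachford splitting with one smooth term and a restricted step size, $O(1/k)$ objective bounds are proved in [3] and made sharp in [13]. Halpern anchoring gives an $O(1/k)$ residual for any nonexpansive map with a fixed point [11], but it changes the iteration.

The goal of this paper is to find the last-iterate rate of ALADIN itself, under the assumptions of [9, Cor. 1] and without smoothness, damping, or step size restrictions.

### 1.1 Contribution

Section 2 states the algorithm and the standing assumptions: constant scaling matrices, a primal-dual solution, and uniform convexity. Section 3 contains the main result, Theorem 1, which shows that the last iterate achieves the best-iterate bound up to a universal factor, for every modulus of convexity. Theorem 2 bounds a computable residual. For strongly convex objectives, Corollary 2 gives the last-iterate rate $o(1/k)$ for the squared distance. This answers the question from [3] for the undamped iteration with an affine constraint. Section 4 shows that the distance bound is sharp for every modulus and that the residual bound is sharp for power moduli.

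The proofs use several known ideas. Considering two steps at once is related to Giselsson's compositions of negatively averaged maps [6]. Geometrically weighted sums of subgradient inequalities are a form of Zames-Falb multiplier [18,10]. Rates are extracted from monotone summable sequences as in [3]. The new ingredient is the potential in Lemma 2, whose averaging window is adapted to the modulus and to the iteration index.

### 1.2 Notation

We write $\|x\|_H^2=x^\mathsf{T}Hx$, $M^\dagger$ for the pseudo-inverse, and $\iota_C$ for the indicator function of a set $C$. A *modulus* is a continuous function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ for which
$$\mu(t)=\alpha(t)/t^2$$
is positive and nondecreasing on $(0,\infty)$. A function $f$ *has modulus $\alpha$* with respect to $\|\cdot\|_H$ if
$$f(\theta y+(1-\theta)y')\le\theta f(y)+(1-\theta)f(y')-\tfrac12\theta(1-\theta)\,\alpha(\|y-y'\|_H)\tag{1}$$
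for all $y,y'\in\operatorname{dom}f$ and $\theta\in[0,1]$. Strong convexity corresponds to $\alpha(t)=\kappa t^2$.

In [9], functions that satisfy (1) for some continuous, strictly increasing $\alpha$ with $\alpha(0)=0$ are called strictly convex. The usual term is uniformly convex. Requiring $\mu$ to be nondecreasing loses no generality. Indeed, the largest function $\varphi$ that can replace $\alpha$ in (1) satisfies $\varphi(ct)\ge c^2\varphi(t)$ for $c\ge1$ [17, Sect. 3.5]. Hence $\alpha$ can be enlarged to $t^2\sup_{0<u\le t}\alpha(u)/u^2$. This is a modulus unless $\operatorname{dom}f$ is a single point, in which case every modulus is valid.

## 2 Convex ALADIN

We consider the problem
$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^NA_ix_i=b\ \mid\ \lambda\tag{2}$$
with closed, proper, convex functions $f_i$. Algorithm 1 is the method of [9] without matrix updates and without its termination test.

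**Algorithm 1: Derivative-free ALADIN with constant scaling**

*Input:* $x^0$ with $Ax^0=b$, a multiplier $\lambda^0$, and $H=\operatorname{diag}(H_1,\dots,H_N)\succ0$.

*Repeat for $k=0,1,\dots$:*

1. Compute, block by block, the minimizer $y^k$ of $f(y)+(\lambda^k)^\mathsf{T}Ay+\frac12\|y-x^k\|_H^2$.
2. Set $g^k=H(x^k-y^k)-A^\mathsf{T}\lambda^k$, so that $g^k\in\partial f(y^k)$.
3. Minimize $\frac12\|x-y^k\|_H^2+(g^k)^\mathsf{T}x$ subject to $Ax=b$. Let $x^{k+1}$ be the minimizer and $\lambda^{k+1}$ an associated multiplier.

**Assumption 1** *The function $f$ has modulus $\alpha$ with respect to $\|\cdot\|_H$, and there is a pair $(y^*,\lambda^*)$ with $Ay^*=b$ and $g^*:=-A^\mathsf{T}\lambda^*\in\partial f(y^*)$.*

If every $f_i$ is uniformly convex, then so is $f$. Thus Assumption 1 covers the setting of [9, Cor. 1]. With $M=AH^{-1}A^\mathsf{T}$, define
$$\mathcal L_k=\|x^k-y^*\|_H^2+\|\lambda^k-\lambda^*\|_M^2,\qquad \rho_k^2=\|x^{k+2}-x^k\|_H^2+\|\lambda^{k+2}-\lambda^k\|_M^2 .$$
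Here $\mathcal L_k$ is the Lyapunov function of [9], and $\rho_k\ge0$ is a residual that can be computed from the iterates. Throughout, $R>0$ is any number with $\mathcal L_0\le R^2$.

### 2.1 Relation to Peaceman-Rachford splitting

Let $\mathcal S=\ker(AH^{-1/2})$, and let $U$ be the orthogonal reflection that fixes $\mathcal S$ and negates $\mathcal S^\perp$. Put
$$v^k=H^{1/2}(x^k-y^*)-H^{-1/2}A^\mathsf{T}(\lambda^k-\lambda^*),\quad \tilde y^k=H^{1/2}(y^k-y^*),\quad \tilde g^k=H^{-1/2}(g^k-g^*).$$
The two terms of $v^k$ lie in $\mathcal S$ and $\mathcal S^\perp$, respectively. Therefore $\|v^k\|^2=\mathcal L_k$ and $\|v^{k+2}-v^k\|=\rho_k$. The function
$$F(\xi)=f(y^*+H^{-1/2}\xi)-f(y^*)-(g^*)^\mathsf{T}H^{-1/2}\xi$$
satisfies $F\ge F(0)=0$ and has modulus $\alpha$ in the Euclidean norm. The optimality condition of Step 3 reads
$$\tilde y^k-\tilde g^k=H^{1/2}(x^{k+1}-y^*)+H^{-1/2}A^\mathsf{T}(\lambda^{k+1}-\lambda^*).$$
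Together with Step 2, this gives
$$v^k=\tilde y^k+\tilde g^k,\qquad\tilde g^k\in\partial F(\tilde y^k),\qquad v^{k+1}=U(2\tilde y^k-v^k).\tag{3}$$
This is the Peaceman-Rachford iteration. The special feature of ALADIN is that $U$ is a linear involution, which a change of coordinates can remove. With $Q=-U$, define
$$w_k=Q^kv^k,\quad e_k=Q^k\tilde y^k,\quad s_k=Q^k\tilde g^k,\quad F_k=F\circ Q^k,\quad\pi_k=F_k(e_k).$$
Since $Q^2=I$, (3) becomes
$$w_k=s_k+e_k,\qquad w_{k+1}=s_k-e_k,\qquad s_k\in\partial F_k(e_k),\qquad F_{k+2}=F_k.\tag{4}$$
In particular, $\|e_k\|=\|y^k-y^*\|_H$, and
$$d_k:=e_k+e_{k+1}=s_k-s_{k+1}=\tfrac12(w_k-w_{k+2}),\qquad\rho_k=2\|d_k\|.\tag{5}$$

**Lemma 1** *Let Assumption 1 hold, and let $j-k$ be even. Then*
$$\pi_j\ge\pi_k+\langle s_k,e_j-e_k\rangle+\tfrac12\alpha(\|e_j-e_k\|),\tag{6}$$
$$\mathcal L_k-\mathcal L_{k+1}\ge4\max\{\pi_k,\alpha(\|e_k\|)\},\tag{7}$$
$$\|w_k-w_j\|^2-\|w_{k+1}-w_{j+1}\|^2\ge4\alpha(\|e_k-e_j\|).\tag{8}$$
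*Moreover, $\|e_k-e_j\|\le\|w_k-w_j\|$, and $w_k,s_k,e_k,d_k$ all have norm at most $R$.*

*Proof.* Let $s\in\partial F_k(\xi)$. Combining (1) with the subgradient inequality and letting $\theta\to0$ gives
$$F_k(\xi')\ge F_k(\xi)+\langle s,\xi'-\xi\rangle+\tfrac12\alpha(\|\xi'-\xi\|).$$
This proves (6). By (4), the left side of (8) equals $4\langle s_k-s_j,e_k-e_j\rangle$. Thus (8) follows by adding (6) to its counterpart with $j$ and $k$ interchanged.

Similarly, $\mathcal L_k-\mathcal L_{k+1}=4\langle s_k,e_k\rangle$. The same argument with $0\in\partial F_k(0)$ bounds $\langle s_k,e_k\rangle$ below by both $\pi_k$ and $\alpha(\|e_k\|)$. The remaining claims follow from (5), (7), (8), and the identities $2s_k=w_k+w_{k+1}$ and $2e_k=w_k-w_{k+1}$. ◇

Inequality (7) is the descent property of [9]. By (8), $\rho_k$ is nonincreasing.

### 2.2 Tutorial example

The following example shows which rates can be expected. It adapts the constant-drift example for the proximal point method [16]. Fix a modulus $\alpha$ and a vector $z=(z_1,z_2)$ with $z_1>0$, and put $\ell=\|z\|$ and $\mu=\mu(\ell)$. With $[0,z]$ denoting the line segment, consider
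$$\min_{x\in\mathbb R^2}\ \tfrac\mu2\|x\|^2+\iota_{[0,z]}(x)\quad\text{s.t.}\quad(1,0)\,x=0\tag{9}$$
with $H=I$. The objective has modulus $\alpha$, because $\mu t^2\ge\alpha(t)$ for $t\le\ell$. The solution is $y^*=0$, and we take $\lambda^*=0$.

Start from $x^0=(0,z_2)$ and $\lambda^0=-c$, so that $v^0=(c,z_2)$. The point $y^j$ is the projection of $v^j/(1+\mu)$ onto $[0,z]$. It equals $z$ whenever $\langle v^j,z\rangle\ge(1+\mu)\ell^2$. Since $U=\operatorname{diag}(-1,1)$, induction in (3) shows that the choice
$$c=(2k+1)z_1+\mu\ell^2/z_1\tag{10}$$
leads to
$$y^0=\dots=y^k=z,\qquad v^j=(c-2jz_1,\,z_2)\quad(0\le j\le k+1).\tag{11}$$
For given $\ell$, choose $z_1^2=\mu\ell^2/(2k+1+\mu)$. Then $c^2\le4\mu\ell^2(2k+1+\mu)$, and hence
$$\mathcal L_0\le8k\,\alpha(\ell)+\big(\ell+2\alpha(\ell)/\ell\big)^2.\tag{12}$$
Thus the primal iterates can remain at a small distance $\ell$ from the solution for about $\mathcal L_0/(8\alpha(\ell))$ steps. Neither selecting the best of them nor averaging them helps.

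## 3 Convergence rates

The main tool is a potential built from averages of future iterates. It is used only in the analysis. Fix $\tau\in(0,1]$, put $q=1-\tau$, and define for any bounded sequence $\xi$
$$\hat\xi_k=\tau\sum_{i\ge0}q^i\xi_{k+2i},\qquad\text{so that}\qquad\hat\xi_k-\hat\xi_{k+2}=\tau(\xi_k-\hat\xi_{k+2}).\tag{13}$$
For $\tau=1$, this means $\hat\xi=\xi$. By (5), the vectors $a_k:=\hat d_k$ satisfy
$$a_k=\hat e_k+\hat e_{k+1}=\hat s_k-\hat s_{k+1}=\tfrac12(\hat w_k-\hat w_{k+2}).\tag{14}$$
The potential is
$$P_k=\tfrac12\big(\|\hat s_k\|^2-\|\hat s_{k+1}\|^2\big)+\tfrac1\tau\|a_k\|^2-\hat\pi_k-\hat\pi_{k+1}.$$
To measure a lack of curvature, we use $\chi(t)=\max\{0,\tau t^2-\alpha(t)\}$ and
$$\eta_k=\tau^2\sum_{i\ge0}q^i\,\chi(\|e_{k+2+2i}-e_k\|).$$

**Lemma 2** *Let Assumption 1 hold. Then*
$$P_k-P_{k+1}\ge\|a_k\|^2-\tfrac12\eta_k\tag{15}$$
*for all $k\ge0$. Moreover, for all $l\ge0$ and $n\ge1$,*
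$$\sum_{j=0}^{n-1}\Big(j+1-\frac1\tau\Big)\|a_{l+j}\|^2\le R^2+\frac12\sum_{i=0}^{n-1}\sum_{j=i}^{i+n-1}\eta_{l+j}.\tag{16}$$

*Proof.* Insert $\alpha(t)\ge\tau t^2-\chi(t)$ in (6). Average over $j=k+2+2i$ with the weights $\tau q^i$, apply Jensen's inequality to the square, and multiply by $\tau$. By (13) and (14),
$$\tau(\hat\pi_{k+2}-\pi_k)=\hat\pi_{k+2}-\hat\pi_k,\qquad\tau(\hat e_{k+2}-e_k)=a_{k+1}-a_k .$$
The result is therefore
$$\hat\pi_{k+2}-\hat\pi_k\ge\langle s_k,a_{k+1}-a_k\rangle+\tfrac12\|a_{k+1}-a_k\|^2-\tfrac12\eta_k.$$
Next, substitute $s_k=\hat s_{k+2}+(a_k+a_{k+1})/\tau$, and use $\hat s_{k+2}=\hat s_{k+1}-a_{k+1}$ in the product with $a_k$. The terms $\langle a_k,a_{k+1}\rangle$ cancel, and we find
$$\begin{aligned}\hat\pi_{k+2}-\hat\pi_k\ \ge\ &\langle\hat s_{k+2},a_{k+1}\rangle-\langle\hat s_{k+1},a_k\rangle+\tfrac1\tau\big(\|a_{k+1}\|^2-\|a_k\|^2\big)\\&+\tfrac12\|a_k\|^2+\tfrac12\|a_{k+1}\|^2-\tfrac12\eta_k.\end{aligned}$$
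This is (15), because (14) implies
$$P_k=\langle\hat s_{k+1},a_k\rangle+\big(\tfrac1\tau+\tfrac12\big)\|a_k\|^2-\hat\pi_k-\hat\pi_{k+1}.$$

For (16) we may take $l=0$, since the shifted sequences again satisfy (4) and $\|w_l\|\le R$. Summing (15) over the windows $\{i,\dots,i+n-1\}$ for $i=0,\dots,n-1$ gives
$$\sum_{j=0}^{n-1}(j+1)\|a_j\|^2\le\sum_{i=0}^{n-1}P_i-\sum_{i=n}^{2n-1}P_i+\frac12\sum_{i=0}^{n-1}\sum_{j=i}^{i+n-1}\eta_j.\tag{17}$$
Since $\hat\pi_i\ge0$, the first sum on the right is at most $\frac12R^2+\frac1\tau\sum_{j<n}\|a_j\|^2$.

For the second sum, put $T_i=\frac14(\hat{\mathcal L}_i+\hat{\mathcal L}_{i+1})$. By (7), $\hat\pi_i+\hat\pi_{i+1}\le T_i-T_{i+1}$. Convexity of the squared norm and $2s_i=w_i+w_{i+1}$ give $\frac12\|\hat s_i\|^2\le T_i$. Consequently,
$$-\sum_{i=n}^{2n-1}P_i\le\tfrac12\|\hat s_{2n}\|^2+T_n-T_{2n}\le T_n\le\tfrac12R^2 .$$
Inserting both estimates in (17) proves (16). ◇

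### 3.1 Distance to the minimizer

Summing (7) shows that some iterate with index at most $k$ lies within $\alpha^{-1}(R^2/(4(k+1)))$ of $y^*$. The main result extends this estimate to the last iterate.

**Theorem 1** *Let Assumption 1 hold and let $\mathcal L_0\le R^2$. Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,*
$$\|y^k-y^*\|_H\le23\,\alpha^{-1}\!\left(\frac{R^2}{k+1}\right).$$

*Proof.* Put $n=k+1$ and $\beta=\alpha^{-1}(R^2/n)$. The function $\alpha(t)/t$ increases continuously from $0$ to $\infty$. Hence there is an $\epsilon>0$ with
$$\alpha(\epsilon)/\epsilon=R/n .$$
If $\epsilon>R$, then $\alpha(R)<R^2/n$. In this case $\|e_k\|\le R<\beta$, and we are done. Otherwise $\alpha(\epsilon)\le R^2/n$, that is, $\epsilon\le\beta$. Choose
$$\tau=\min\{1,\mu(\epsilon)\}=\min\{1,R/(n\epsilon)\},\qquad m=\lceil1/\tau\rceil .$$

The first step is to bound the averaged increments. We have $\chi(t)=0$ for $t\ge\epsilon$, and $\chi(t)\le\tau\epsilon^2$ for smaller $t$. Thus $\eta_j\le\tau^2\epsilon^2\le R^2/n^2$, and the right side of (16) is at most $\frac32R^2$. By (13) and (14), $a_j=\frac\tau2(w_j-\hat w_{j+2})$, so $\|a_j\|\le\tau R$. It follows that
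$$\sum_{j=0}^{n-1}\Big(\frac1\tau-\frac{j+1}2\Big)\|a_{l+j}\|^2\le\tau^2R^2\int_0^{2/\tau}\Big(\frac1\tau-\frac t2\Big)\mathrm dt=R^2 .$$
Adding this to (16) yields
$$\sum_{j=0}^{n-1}(j+1)\|a_{l+j}\|^2\le5R^2\qquad\text{for all }l\ge0.\tag{18}$$

The second step returns to the actual iterates. By (13) and (14), $w_j=\hat w_j+(2q/\tau)a_j$. Hence, for $1\le i\le m$,
$$w_j-w_{j+2i}=2\sum_{h=0}^{i-1}a_{j+2h}+\frac{2q}\tau(a_j-a_{j+2i}).$$
The absolute values of the coefficients sum to at most $2m+4q/\tau\le6/\tau$. Minkowski's inequality and (18) give
$$\sum_{j=0}^{k}(j+1)\|w_j-w_{j+2i}\|^2\le\frac{36}{\tau^2}\cdot5R^2 .$$
By (8), $\|w_j-w_{j+2i}\|$ is nonincreasing in $j$. The left side is therefore at least $\frac12n^2\|w_k-w_{k+2i}\|^2$. Since $\sqrt{360}<19$,
$$\|w_k-w_{k+2i}\|\le\frac{19R}{\tau n}\qquad(0\le i\le m).\tag{19}$$

The last step compares $e_k$ with a good iterate in this window. By (7) and (19),
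$$4\sum_{i=0}^{m-1}\alpha(\|e_{k+2i}\|)\le\|w_k\|^2-\|w_{k+2m}\|^2\le2R\cdot\frac{19R}{\tau n}.$$
As $\tau m\ge1$, some $i<m$ satisfies
$$\alpha(\|e_{k+2i}\|)\le\frac{19R^2}{2n}\le16\,\alpha(\beta)\le\alpha(4\beta),$$
that is, $\|e_{k+2i}\|\le4\beta$. If $\tau=1$, then $i=0$ and the proof is complete. If $\tau<1$, then $R/(\tau n)=\epsilon\le\beta$. Lemma 1 and (19) now give
$$\|e_k\|\le\|e_{k+2i}\|+\|w_k-w_{k+2i}\|\le4\beta+19\beta.\qquad◇$$

### 3.2 The two-step residual

The iterates $x^k$ need not converge. For example, $f=\iota_{\{0\}}$ without coupling constraints gives $x^{k+1}=-x^k$ and $y^k=0$. The stopping test $\|x^k-y^k\|\le\delta$ of [9] may therefore never be met. The test $\rho_k\le\delta$ is always met, and the next theorem says when.

**Theorem 2** *Let Assumption 1 hold, let $\mathcal L_0\le R^2$, and let $0<\delta<2R$. Then $\rho_k\le\delta$ whenever*
$$k\ \ge\ \frac{14R}\delta+18\int_{\delta/12}^R\frac{t\,\mathrm dt}{\alpha(t)}.$$

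*Proof.* Put $r_j=\|d_j\|=\rho_j/2$ and $\Delta_j=\|e_{j+2}-e_j\|$. By (8), $r_j^2-r_{j+1}^2\ge\alpha(\Delta_j)$, so
$$\sum_{j\ge l}\alpha(\Delta_j)\le r_l^2.\tag{20}$$
We apply Lemma 2 with $\tau=1$, for which $a_j=d_j$ and $\eta_j\le\Delta_j^2$. For every $\epsilon>0$, we have $\Delta_j^2\le\epsilon^2+\alpha(\Delta_j)/\mu(\epsilon)$. For $n=h+1\ge2$, inequality (20) thus bounds each inner sum in (16) by $(h+1)\epsilon^2+r_l^2/\mu(\epsilon)$. The left side of (16) is at least $\frac12h(h+1)r_{l+h}^2$. Consequently,
$$r_{l+h}^2\le\frac{2R^2}{h^2}+2\epsilon^2+\frac{r_l^2}{h\,\mu(\epsilon)}.$$

Suppose that $r_l\le2t$ for some $t\in(0,R]$, and take $\epsilon=t/3$. Each term on the right is at most $t^2/3$ once $h\ge\max\{\sqrt6R/t,\,12/\mu(t/3)\}$. Hence the bound improves from $2t$ to $t$ within
$$(\sqrt6+1)\frac Rt+\frac{12}{\mu(t/3)}\ \le\ (\sqrt6+1)\frac Rt+\frac{12}{\ln2}\int_{t/6}^{t/3}\frac{u\,\mathrm du}{\alpha(u)}$$
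steps, where the inequality uses that $\mu$ is nondecreasing.

Start from $r_0\le R$, and apply this estimate to all levels $t=2^i\delta/2<R$, $i\ge0$, in decreasing order. The first terms sum to at most $4(\sqrt6+1)R/\delta\le14R/\delta$. The intervals of integration are adjacent and lie in $[\delta/12,R]$, and $12/\ln2<18$. Since $r_j$ is nonincreasing, the claim follows. ◇

The residual controls feasibility and optimality at the midpoint of two consecutive iterates.

**Corollary 1** *Let Assumption 1 hold, let $\mathcal L_0\le R^2$, and put $\bar y^k=\frac12(y^k+y^{k+1})$. Then*
$$\|A\bar y^k-b\|_{M^\dagger}\le\tfrac14\rho_k,\qquad|f(\bar y^k)-f(y^*)|\le\tfrac14\big(R+\|\lambda^*\|_M\big)\rho_k .$$

*Proof.* Put $\xi=H^{1/2}(\bar y^k-y^*)$. By (3), $v^{k+2}-v^k=2(U\tilde y^{k+1}-\tilde y^k)$. The projection of this vector onto $\mathcal S^\perp$ is $-4$ times that of $\xi$. The projection of $\xi$ has norm $\|A\bar y^k-b\|_{M^\dagger}$, which proves the first bound.

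Convexity and (7) give
$$0\le F(\xi)\le\tfrac12(\pi_k+\pi_{k+1})\le\tfrac18(\mathcal L_k-\mathcal L_{k+2})\le\tfrac14R\rho_k .$$
The second bound follows because $f(\bar y^k)-f(y^*)=F(\xi)-(\lambda^*)^\mathsf{T}(A\bar y^k-b)$ and $A\bar y^k-b$ lies in the range of $M$. ◇

**Corollary 2** *Let Assumption 1 hold with $\alpha(t)=\kappa t^p$, where $\kappa>0$ and $p\ge2$, and let $\mathcal L_0\le R^2$. Then, for $k\ge1$,*
$$\rho_k\le\max\Big\{\frac{28R}k,\ \theta_k\Big\},\qquad\theta_k=\begin{cases}12R\,\exp(-\kappa k/36)&\text{if }p=2,\\[2pt]12\left(\dfrac{36}{\kappa(p-2)k}\right)^{1/(p-2)}&\text{if }p>2.\end{cases}\tag{21}$$
*If $p<3$, then $k\rho_k\le2R+o(1)$, where the $o(1)$ term depends only on $\kappa$, $p$ and $R$. In this case, every fixed trajectory also satisfies $\rho_k=o(1/k)$ and $\|y^k-y^*\|_H^p=o(1/k)$.*

*Proof.* Let $\delta$ be the right side of (21). If $\delta\ge2R$, the bound follows from Lemma 1. Otherwise, each of the two terms in Theorem 2 is at most $k/2$.

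Now let $p<3$ and $\nu=6/p-2>0$. We keep the notation of the proof of Theorem 2, and all implied constants depend only on $\kappa,p,R$. By (21), $r_j=O(1/j)$. Hölder's inequality and (20) give
$$\sum_{i=j}^{2j-1}\Delta_i^2\le j^{1-2/p}(r_j^2/\kappa)^{2/p}=O(j^{-1-\nu}).$$
Summing over dyadic blocks yields $\sum_{i\ge j}\Delta_i^2=O(j^{-1-\nu})$.

For $\tau=1$ we have $P_j\to0$, because $d_j\to0$ and $\pi_j\to0$. Thus (15) implies
$$\sum_{i\ge j}r_i^2\le P_j+O(j^{-1-\nu})\le\tfrac12\big(\|s_j\|^2-\|s_{j+1}\|^2\big)+r_j^2+O(j^{-1-\nu}).$$
Summing over $j\ge l$ gives
$$\sum_{i\ge l}(i-l)\,r_i^2\le\tfrac12R^2+O(l^{-\nu}).\tag{22}$$
For $k\ge l$, the left side is at least $\frac12(k-l)^2r_k^2$. The choice $l=\lceil\sqrt k\,\rceil$ yields $k\rho_k\le2R+o(1)$.

Finally, (22) shows that $\sum_i i\,r_i^2<\infty$. Since $r_i$ is nonincreasing, $kr_k\to0$. By (7), $\kappa\|e_k\|^p\le\frac14(\mathcal L_k-\mathcal L_{k+2})\le Rr_k=o(1/k)$. ◇

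**Remark 1** For $N=2$, $A=(I,-I)$, $b=0$ and $H=I$, two ALADIN steps perform one Peaceman-Rachford step for $f_1+f_2$ on the first block of $x^k-A^\mathsf{T}\lambda^k$. If both functions are strongly convex and a primal-dual solution exists, Corollary 2 therefore gives the fixed-point residual $O(1/k)$. For subdifferentials, this improves the $O(k^{-1/2})$ bound of [15] for the undamped method. ◇

**Remark 2** Suppose that the convex conjugate of $f$, instead of $f$ itself, has modulus $\alpha$ with respect to $\|\cdot\|_{H^{-1}}$. Functions with Lipschitz continuous gradient are examples. Then (4) holds with $Q=U$, with $F$ replaced by its conjugate, and with $\tilde y^k$ and $\tilde g^k$ interchanged. Hence Theorem 2 is unchanged, and Theorem 1 holds for $\|g^k-g^*\|_{H^{-1}}$. ◇

## 4 Worst-Case Studies

### 4.1 Sharpness of the rates

Fix $\alpha$ and $R$. Let $D_k$ and $E_k$ be the suprema of $\|y^k-y^*\|_H$ and $\rho_k$, respectively. They are taken over all problems, dimensions, scalings and initial points that satisfy Assumption 1 and $\mathcal L_0\le R^2$.

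**Theorem 3** *For every modulus $\alpha$, every $R>0$, and all sufficiently large $k$,*
$$\frac13\,\alpha^{-1}\!\left(\frac{R^2}{k+1}\right)\le D_k\le23\,\alpha^{-1}\!\left(\frac{R^2}{k+1}\right).$$
*If $\alpha(t)=\kappa t^p$, then*
$$\lim_{k\to\infty}kE_k=2R\quad\text{for }2\le p<3,\qquad E_k=\Theta\big(k^{-1/(p-2)}\big)\quad\text{for }p\ge3 .$$
*All lower bounds are realized by problems with two variables.*

*Proof.* The upper bounds are Theorem 1 and Corollary 2.

For the lower bound on $D_k$, use (9) with $\ell=\frac13\alpha^{-1}(R^2/(k+1))$. Then $\alpha(\ell)\le R^2/(9(k+1))$. As $k\to\infty$, both $\ell$ and $\alpha(\ell)/\ell$ tend to zero. Hence (12) gives $\mathcal L_0\le R^2$ for large $k$, and (11) gives $\|y^k-y^*\|=\ell$.

For $E_k$, first use (9) with $z=(\ell,0)$ and with $k+1$ in place of $k$ in (10). Choose $\ell$ such that
$$c=(2k+3)\ell+\alpha(\ell)/\ell=R .$$
Then $\mathcal L_0=R^2$, and (11) gives $\rho_k=4\ell$. Since $\alpha(\ell)/\ell\to0$, we have $2k\ell\to R$. This proves $\liminf kE_k\ge2R$ for every modulus.

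Finally, let $p\ge3$ and put $\ell=\frac12(4\kappa k)^{-1/(p-2)}$, so that $\mu:=\mu(2\ell)=1/(4k)$. Consider
$$f_1(x_1)=\tfrac\mu2x_1^2+\iota_{[-\ell,\ell]}(x_1),\qquad f_2=\iota_{\{0\}},\qquad x_1-x_2=0,\qquad H=I .$$
The objective has modulus $\alpha$, the primal-dual solution is zero, and $U$ swaps the two coordinates. Choose $x^0$ and $\lambda^0$ such that $v^0=(\ell,0)$. Then $\mathcal L_0=\ell^2\le R^2$ for large $k$.

Since $\|v^j\|\le\ell$, the interval constraint is never active. Thus (3) becomes
$$v^{j+1}=(-v^j_2,\ \gamma v^j_1),\qquad\gamma=\frac{1-\mu}{1+\mu}\ge1-2\mu .$$
It follows that $v^{k+2}=-\gamma v^k$, and therefore
$$\rho_k\ge\|v^k\|\ge\gamma^k\ell\ge(1-2\mu k)\,\ell=\ell/2.\qquad◇$$

The last two examples explain the threshold at $p=3$. A slow drift produces a residual of order $1/k$. A weakly damped oscillation produces one of order $k^{-1/(p-2)}$, which dominates for $p>3$.

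### 4.2 Semidefinite curvature

Theorem 1 of [9] allows blocks that are strongly convex with only semidefinite matrix parameters $\Sigma_i\succeq0$. It implies $\sum_k\|y^k-y^*\|_\Sigma^2\le\mathcal L_0/4$ for $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$. In this generality, the entire sum can be concentrated in one arbitrarily late term.

**Proposition 1** *For every $k\ge1$, there is a problem with $2k+1$ variables, $H=I$, $\Sigma_1=1$ and $\Sigma_i=0$ for $i>1$, and an initial point with $\mathcal L_0=1$, such that $\|y^k-y^*\|_\Sigma^2=\frac14$.*

*Proof.* Let the first block be a scalar $u_0$ with objective $\frac12u_0^2$. Add $k$ blocks $(t_i,u_i)\in\mathbb R^2$, each with the indicator of $\{t_i=u_i\}$ as its objective. Couple the blocks by $u_{i-1}=t_i$ for $i=1,\dots,k$. The origin is a primal-dual solution.

The derivation of (3) does not use uniform convexity. Here the map $v\mapsto2\tilde y-v$ swaps $t_i$ with $u_i$ and sets $u_0$ to zero. The reflection $U$ swaps $u_{i-1}$ with $t_i$ and fixes $u_k$. Let $\lambda^0=0$, and let $x^0$ be the unit vector in the coordinate $u_k$, which is feasible. Then $v^j$ is the unit vector in the coordinate $u_{k-j}$ for $0\le j\le k$. Hence the first block of $y^k$ equals $\frac12$. ◇

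## 5 Conclusions

For constant scaling matrices, a uniformly convex objective and an existing primal-dual solution, the last iterate of ALADIN obeys the best-iterate error bound up to a universal factor. Theorems 1 and 3 determine its worst-case distance to the minimizer for every modulus of convexity. For power moduli, the worst-case residual changes from $2R/k$ to the order $k^{-1/(p-2)}$ at $p=3$. Proposition 1 shows that dimension-free rates fail if only some blocks are uniformly convex. The analysis does not cover matrix updates, and the best constant in Theorem 1, which lies between $1/3$ and $23$, remains open.
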